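# Exact Covering Exponents for $k$-Dimensional Coding Schemes

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covering number, metric entropy, $k$-dimensional coding schemes, overcomplete dictionaries, support function, sparse coding, vector quantization.

## Abstract

A $k$-dimensional coding scheme approximates data in $\mathbb R^m$ by a linear image of a fixed codebook $Y\subset\mathbb R^k$. Known dimension-dependent generalization bounds cover its loss class at scale $\xi$ by $O(\xi^{-mk})$ functions. What is the true exponent, and what can make it smaller than $mk$? For convex codebooks with $k\le m$, only continuous symmetry can. For $k>m$ this is false, and we show that large savings force polynomial structure. If the exponent is $d$, then on a dense open set the support function of $Y$ is locally a function of at most $(d-1)/(m-1)$ polynomials, each of at most that degree. No smoothness is assumed, and for analytic codebooks there is a converse. The exponent is an integer for smooth codebooks, yet every real number between $2m^2$ and $mk-C_m$ is the exponent of some convex codebook. As applications, we determine the exponent for every polyhedral codebook and every $\ell_p$ ball.

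## 1 Introduction

A coding scheme (Maurer and Pontil, 2010) consists of a compact *codebook* $Y\subset\mathbb R^k$ and a class of linear *implementations*. Throughout, $Y$ spans $\mathbb R^k$, the data satisfy $x\in\mathbb R^m$ and $\|x\|\le r$, and
$$\mathcal T=\{T\in\mathbb R^{m\times k}:\|Te_i\|\le c,\ i=1,\dots,k\},$$
where $m\ge2$ and $r,c>0$. The *reconstruction error* is
$$f_T(x)=\min_{y\in Y}\|x-Ty\|^2 .$$
Different codebooks give $k$-means clustering, dictionary learning and sparse coding.

Let $R(T)$ be the expectation of $f_T$, and let $R_n(T)$ be its average over $n$ independent observations. The difference $R-R_n$ can be bounded uniformly by covering the loss class $F_{\mathcal T}=\{f_T:T\in\mathcal T\}$, and this is usually done by covering the matrices. However, $f_T$ depends only on the set $TY$, and many matrices may produce the same set. We ask how many parameters the loss class really has.

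### 1.1 Related work

We know of no earlier study of this question for general codebooks. The closest work is of three kinds.

- **Coding schemes.** Maurer and Pontil (2010) proved dimension-free bounds. Vainsencher et al. (2011), Gribonval et al. (2015) and Liu, Tao and Xu (2016) obtained dimension-dependent bounds from the Lipschitz continuity of $T\mapsto f_T$. Their exponent is the dimension of the matrix class, whatever the codebook.
- **Convex geometry.** Blaschke (1916) characterized ellipsoids by their planar shadow boundaries. Banach's isometric subspace problem concerns bodies whose sections are all linearly equivalent (Gromov, 1967; Ivanov et al., 2023). Both deal with extremely small families of images. Our first theorem is a local analogue of Blaschke's for shadow boundaries spanning any number of dimensions.
- **Algebraic structure from restrictions.** Harris et al. (1998) studied how linear sections of algebraic hypersurfaces vary. Timorin (2012) described smooth maps from the plane to three-space that take lines to plane curves. Over finite fields, Bhattacharyya and Gopi (2017) used low-degree polynomials to control affine-invariant locally correctable codes.

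Section 2 motivates the problem, and Section 3 states the main results. Section 4 treats specific schemes. Section 5 contains the proofs, and Section 6 concludes.

## 2 Motivation

Let $\mathcal N_\infty(\xi)$ be the covering number of $F_{\mathcal T}$ in the uniform norm on the data ball. It dominates $\mathcal N_1(F_{\mathcal T},\xi,n)$, the largest empirical $L_1$ covering number on $n$ points. The proof of Lemma 1 of Liu, Tao and Xu (2016) gives the following estimate.

**Theorem 1 (Liu, Tao and Xu).** *If $Y$ lies in the unit ball, then for small $\xi$,*
$$\ln\mathcal N_\infty(\xi)\le mk\ln\frac{4(r+ck)\sqrt m\,ck}{\xi}.$$

For losses in $[0,b]$, Hoeffding's inequality shows that, with probability at least $1-\delta$,
$$\sup_{T\in\mathcal T}|R(T)-R_n(T)|\le\frac2n+b\sqrt{\frac{\ln\mathcal N_\infty(1/n)+\ln(2/\delta)}{2n}}.\tag{1}$$
We study the coefficient of $\ln n$ in this bound.

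**Definition 1.** Let $\underline d_m(Y)$ be the lower limit of $\ln\mathcal N_\infty(\xi)/\ln(1/\xi)$ as $\xi\to0$. If the limit exists, we call it the *covering exponent* $d_m(Y)$.

Theorem 1 bounds the exponent by $mk$. The compact group $G(Y)=\{g\in GL_k:gY=Y\}$ provides an evident saving, because $f_{Tg}=f_T$. Without overcompleteness there is no other.

**Proposition 1.** *If $Y$ is convex and $k\le m$, then $d_m(Y)=mk-\dim G(Y)$.*

One additional column is enough to break this formula.

**Proposition 2.** *For every $k>m$ there is a convex codebook with finite $G(Y)$ and $d_m(Y)\le m(m+1)-1<mk$.*

The regime $k>m$ is the one in which Liu, Tao and Xu find their bound most useful. There, the savings need another explanation.

## 3 Main results

Let $h(x)=\max_{y\in Y}\langle x,y\rangle$ be the support function of $Y$, and let $\mathcal D\subset\mathbb R^k$ be its set of differentiability points. We write $A=T^\top$.

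**Definition 2.** Let $W_A$ be the space of functions
$$u\mapsto\langle\nabla h(Au),Vu\rangle,\qquad V\in\mathbb R^{k\times m},$$
on $\{u\in\mathbb R^m:Au\in\mathcal D\}$. The *rank* of the scheme is $\rho_m(Y)=\max_A\dim W_A$.

**Lemma 1.** *There is $C$ such that $\mathcal N_1(F_{\mathcal T},\xi,n)\ge\xi^{-\rho_m(Y)}/C$ for all $n\ge\rho_m(Y)$ and $\xi>0$. In particular, $\underline d_m(Y)\ge\rho_m(Y)$.*

**Definition 3.** The *polynomial complexity* $\pi(Y)$ is the least $N$ with the following property. Every nonempty open subset of $\mathbb R^k$ contains a ball on which $h$ is a function of at most $N$ polynomials, each of degree at most $N$.

The coordinate functions show that $\pi(Y)\le k$.

**Theorem 2 (main result one).** *For every compact codebook,*
$$\underline d_m(Y)\ge\rho_m(Y)\ge(m-1)\,\pi(Y)+1 .$$

**Remark 1.** Saving one row of $T$, that is $d_m(Y)\le mk-k$, therefore forces $h$ to depend locally on fewer than $k$ polynomials. The outer function need not be smooth, as bodies of revolution show. The polynomials thus cannot be read from a Taylor expansion of $h$.

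Call a convex codebook *smooth* if $h$ is positive and $C^\infty$ away from the origin. Call it *analytic* if $h$ is also real analytic there.

**Theorem 3 (main result two).** *Let $k\ge m$.*

*(i) If $Y$ is smooth, then $d_m(Y)$ exists and equals the integer $\rho_m(Y)$.*

*(ii) If $Y$ is analytic, then*
$$d_m(Y)\le\pi(Y)\binom{m+\pi(Y)}{m}\qquad\text{and}\qquad d_m(Y)\le\binom{m+d_2(Y)-2}{m-1}.$$

**Remark 2.** Fix $m$ and let $k\to\infty$ along a sequence of analytic codebooks. By Theorems 2 and 3, the exponent stays bounded if and only if the polynomial complexity does. Whether this happens does not depend on $m$.

Without smoothness, the exponent need not be a count of parameters at all.

**Theorem 4 (main result three).** *For every $m$ there is $k_0$ such that, for every $k$, each real $d$ with*
$$2m^2\le d\le m(k-k_0)$$
*equals $d_m(Y)$ for some origin-symmetric convex body $Y\subset\mathbb R^k$.*

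**Remark 3.** Whenever $d_m=\rho_m$, Lemma 1 gives
$$\ln\mathcal N_1(F_{\mathcal T},1/n,n)=(d_m+o(1))\ln n,$$
so empirical covers cannot improve the coefficient in (1). Theorem 4 concerns the uniform norm only. These are results about covering numbers, and we do not claim that (1) is a minimax rate.

## 4 Applications

In both theorems of this section, $d_m=\rho_m$.

### 4.1 Vector quantization and polyhedral codebooks

**Theorem 5.** *If the convex hull of $Y$ is a polytope, then $d_m(Y)=mk$.*

**Remark 4.** This covers $k$-means, every finite codebook and every bounded polyhedral constraint, however large $k$ is compared with $m$. Polytopes have $\pi(Y)=1$, so the first inequality of Theorem 3(ii) fails for general convex codebooks.

### 4.2 Dictionary learning and sparse coding

Liu, Tao and Xu (2016, Lemma 4) use the exponent $mk$ for every $\ell_p$ ball. The exact value depends on the arithmetic of $p$.

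**Theorem 6.** *Let $Y$ be an $\ell_p$ ball centered at the origin, where $1\le p\le\infty$, and let $1/p+1/q=1$.*

*(i) If $q$ is not an even integer, then $d_m(Y)=mk$.*

*(ii) If $q=2$, then $d_m(Y)=mk-\binom k2$ for $k\le m$, and $d_m(Y)=\binom{m+1}2$ for $k\ge m$.*

*(iii) If $q\ge4$ is even, then*
$$d_m(Y)=\min\left\{mk,\binom{m+q-1}{q}\right\},$$
*except when $p=4/3$ and $(m,k)$ is $(3,5)$, $(4,9)$ or $(5,14)$. The exponents in these cases are $14$, $34$ and $69$.*

For example, $m=10$, $k=1000$ and $p=4/3$ give $715$ in place of $10000$. The special role of even $q$ is classical in the isometric theory of $L_q$ (Neyman, 1984; Reznick, 1992). The numbers in (iii) come from the Alexander–Hirschowitz theorem, which Theorem 3(i) converts into covering exponents.

**Remark 5.** For even $q$ and large $k$ we have $d_2=q+1$, and the second inequality of Theorem 3(ii) is an equality. Also $\pi(Y)\le q$, and the first inequality with $m=q^2$ excludes $\pi(Y)<q$. Hence Theorem 2 is sharp at $m=2$ for every even value of $\pi(Y)$.

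## 5 Proofs

Constants $C$ may change from line to line and never depend on $\xi$.

### 5.1 Tools

We use three standard facts about the convex function $h$.

- The set $\mathcal D$ has full measure, and $w=\nabla h$ is continuous on $\mathcal D$.
- For $x\in\mathcal D$, the point $w(x)$ is the unique maximizer of $\langle x,\cdot\rangle$ on $Y$.
- The map $w$ has locally bounded variation. Hence $\int_K\|w(y+e)-w(y)\|\,dy\le C\|e\|$ for bounded $K$ and $\|e\|\le1$.

We also use two published theorems.

**Theorem 7 (Yomdin, 1983; Yomdin and Comte, 2004).** *Let $P:\mathbb R^a\to\mathbb R^b$ be a polynomial map of degree at most $e$. Suppose that on the unit ball the singular values of $DP$ are bounded by $\lambda_1\ge\lambda_2\ge\cdots$. Then the image of the unit ball can be covered by $C(a,b,e)\sum_{i=0}^{\min(a,b)}\lambda_1\cdots\lambda_i\,\xi^{-i}$ balls of radius $\xi$.*

**Theorem 8 (Alexander and Hirschowitz, 1995; see Brambilla and Ottaviani, 2008).** *Let $q\ge4$, and let $\ell_1,\dots,\ell_k$ be generic linear forms in $m$ variables. The space $\{\sum_j\ell_j^{q-1}v_j:v_j\text{ linear}\}$ has dimension $\min\{mk,\binom{m+q-1}q\}$, unless $q=4$ and $(m,k)\in\{(3,5),(4,9),(5,14)\}$. In those cases the dimension is one less.*

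**Lemma 2.** *For convex $Y$, the exponent can be computed by covering $\{h\circ A:\|A\|\le1\}$ in $C(S^{m-1})$. Any other positive bound on $\|A\|$ gives the same exponent.*

*Proof.* The uniform distance $\Delta$ between $h\circ T^\top$ and $h\circ T'^\top$ is the Hausdorff distance between $TY$ and $T'Y$. Hence $\|f_T-f_{T'}\|_\infty\le C\Delta$.

Conversely, suppose both sets lie in the ball of radius $r/2$. After exchanging them if necessary, there is a unit $u$ with $h(T^\top u)-h(T'^\top u)=\Delta$. Let $z$ maximize $\langle u,\cdot\rangle$ on $TY$, and put $x=z+ru/2$. Then $f_T(x)=r^2/4$ and $f_{T'}(x)\ge(r/2+\Delta)^2$, so $\|f_T-f_{T'}\|_\infty\ge r\Delta$. Finally, changing the bound on $\|A\|$ only dilates the family $\{h\circ A\}$. ∎

**Lemma 3.** *Let $\gamma_1,\dots,\gamma_a$ be smooth maps from an open ball to a finite-dimensional space. Suppose that, on each segment whose direction lies in a fixed nonempty open cone, their values together span at most $s$ dimensions. Put*
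$$F_e(x,v)=\operatorname{span}\{\partial_v^i\gamma_b(x):0\le i<e,\ 1\le b\le a\}.$$
*Then there are $x_0$ and a nonempty open set of vectors $v$ on which $F_s(x_0,v)$ has constant dimension at most $s$ and contains every $\gamma_b(x_0+v)$.*

*Proof.* Each $F_e$ has dimension at most $s$, and this dimension is lower semicontinuous. Shrink the ball and the cone so that it is constant for each $e\le s+1$. Since $0=F_0\subset\dots\subset F_{s+1}$, we have $F_e=F_{e+1}$ for some $e\le s$. The family $t\mapsto F_e(x_0+tv,v)$ then has constant dimension and is closed under differentiation, so it is constant. For short $v$ in the cone,
$$\gamma_b(x_0+v)\in F_{e+1}(x_0+v,v)=F_e(x_0,v)\subset F_s(x_0,v).\qquad∎$$

### 5.2 Proof of Lemma 1

Write $\rho=\rho_m(Y)$. There are $T$ and $u_1,\dots,u_\rho$ such that the matrices $u_iy_i^\top$, with $y_i=w(T^\top u_i)$, are linearly independent. After positive rescaling, $T$ is interior to $\mathcal T$ and the points $x_i=Ty_i+u_i$ lie in the data ball. For $y\in Y\setminus\{y_i\}$,
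$$\|x_i-Ty\|^2\ge\|u_i\|^2+2\langle T^\top u_i,y_i-y\rangle>\|u_i\|^2 .$$
So $y_i$ is the unique code of $x_i$. By Danskin's theorem, $T'\mapsto f_{T'}(x_i)$ is differentiable at $T$ with gradient $-2u_iy_i^\top$.

The continuous map $T'\mapsto(f_{T'}(x_i))_{i\le\rho}$ thus has a surjective derivative at $T$. By Brouwer's theorem its image contains a ball of $\mathbb R^\rho$. Repeat each $x_i$ at least $\lfloor n/\rho\rfloor$ times in the sample and compare volumes. ∎

### 5.3 Proof of Theorem 2

The case $k=1$ is immediate, so let $k\ge2$. Fix an open ball $U\subset\mathbb R^k$. Let $s$ be the largest number of collinear points of $U\cap\mathcal D$ with independent gradients. If $s=0$, then $h$ is constant on $U$, so assume $s\ge1$.

We show that $\rho_m\ge(m-1)s+1$, and that on some ball in $U$ the function $h$ depends on at most $s$ polynomials of degree at most $s$. Together with Lemma 1, this proves the theorem.

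Let $\Lambda$ be the set of lines that meet some open sets $U_1,\dots,U_s\subset U$ such that $w(y_1),\dots,w(y_s)$ are independent for all $y_i\in U_i\cap\mathcal D$. This set of lines is open, and it is nonempty because $w$ is continuous on $\mathcal D$.

Call a line of $\Lambda$ *good* if almost all of its points lie in $\mathcal D$. By polar coordinates, almost every line of $\Lambda$ through any given point is good. For a good line $\ell$, the space
$$E(\ell)=\operatorname{span}w(\ell\cap U\cap\mathcal D)$$
has dimension exactly $s$.

**Step 1: the rank.** Let $a+\mathbb Rb$ be a good line. The functions $t\mapsto\langle w(a+tb),v\rangle$, $v\in\mathbb R^k$, form a space $S$ of dimension at least $s$. By continuity, a nonzero $g\in S$ is nonzero at infinitely many points. Hence $g,tg,t^2g,\dots$ are independent, and $tS\not\subset S$.

Take $A=(a,b,0,\dots,0)$ and restrict $W_A$ to the points $u=(1,t,u_3,\dots,u_m)$. The restricted space is
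$$(S+tS)\oplus u_3S\oplus\dots\oplus u_mS .$$
Its dimension is at least $(m-1)s+1$.

**Step 2: a Lipschitz field of subspaces.** Let $\Omega$ be the open set of points of $U$ lying on a line of $\Lambda$. For every $x\in\Omega$ define
$$L(x)=\bigcap\{E(\ell):\ell\text{ good},\ x\in\ell\},$$
and let $\Pi(x)$ be the orthogonal projection onto $L(x)$. Then $w(x)\in L(x)$ for $x\in\Omega\cap\mathcal D$.

Fix $x_0\in\Omega$. Choose $k$ good lines $x_0+\mathbb Rv_j^0$, with repetitions allowed, whose spaces $E$ intersect in $L(x_0)$. On the $j$th line choose points
$$y_{ij}=x_0+t_{ij}v_j^0\in U\cap\mathcal D,\qquad t_{ij}\ne0,\quad i=1,\dots,s,$$
with independent gradients.

For every $x$ near $x_0$ and almost every $v=(v_1,\dots,v_k)$ near $v^0$, the lines $x+\mathbb Rv_j$ are good and the points $x+t_{ij}v_j$ lie in $\mathcal D$. The vectors $w(x+t_{ij}v_j)$ are close to $w(y_{ij})$, so for each $j$ they form a basis of $E_j=E(x+\mathbb Rv_j)$.

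The space $\bigcap_jE_j$ contains $L(x)$. It is the kernel of the sum $Q$ of the projections onto the spaces $E_j^\perp$. Since $Q$ is close to its value at $(x_0,v^0)$, this kernel has dimension at most $\dim L(x_0)$. Thus $\dim L$ is upper semicontinuous, and therefore locally constant on a dense open set $\Omega_0\subset\Omega$.

If $x_0\in\Omega_0$, comparing dimensions gives $L(x)=\ker Q$. So $\Pi(x)$ is the spectral projection of $Q$ for its eigenvalues near zero. This projection is a smooth function $\Psi$ of the basis vectors:
$$\Pi(x)=\Psi\big((w(x+t_{ij}v_j))_{i,j}\big).\tag{2}$$
Average (2) over $v$. Since $t_{ij}\neq0$ and $w$ has locally bounded variation, we obtain $\|\Pi(x)-\Pi(x')\|\le C\|x-x'\|$ near $x_0$.

**Step 3: the field is smooth.** We use the averaging method from the regularity theory of functional equations (Járai, 2005). Suppose that $\Pi\in W^{e,\infty}_{\rm loc}(\Omega_0)$. Step 2 gives this for $e=1$.

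Fix $x_0\in\Omega_0$. Since $\Omega_0$ is open and dense in $\Omega$, we may perturb $v^0$ within the full-measure set of Step 2 so that every $y_{ij}$ also lies in $\Omega_0$. Put $\omega_{ij}(y)=\Pi(y)w(y_{ij})$. Then $\omega_{ij}(y)\in L(y)$ and $\omega_{ij}(y_{ij})=w(y_{ij})$.

The vectors $\omega_{ij}(x+t_{ij}v_j)$ therefore lie in $E_j$ and are close to $w(y_{ij})$. They form another basis of $E_j$, so
$$\Pi(x)=\Psi\big((\omega_{ij}(x+t_{ij}v_j))_{i,j}\big).$$
A derivative $\partial^\beta$ of order $e$ in $x$ gives
$$\partial^\beta\Pi(x)=\sum_{i,j}K_{ij}(x,v)\,(\partial^\beta\omega_{ij})(x+t_{ij}v_j)+K_0(x,v).$$
The coefficients $K_{ij}$ and $K_0$ involve only derivatives of order below $e$, so they are Lipschitz in $(x,v)$.

Integrate against a smooth probability density supported near $v^0$. In the term $(i,j)$, replace the variable $v_j$ by $y=x+t_{ij}v_j$. The bounded factor $\partial^\beta\omega_{ij}(y)$ no longer depends on $x$, and the remaining factor is Lipschitz in $x$. Hence $\partial^\beta\Pi$ is Lipschitz near $x_0$. By induction, $\Pi\in C^\infty(\Omega_0)$.

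**Step 4: the polynomials.** The smooth vector fields $(I-\Pi(x))e_i$ annihilate $h$ almost everywhere. Since $h$ is Lipschitz, they annihilate it as a distribution, and so do all their iterated brackets.

On some open set, these fields and their brackets span a space of constant dimension. By the Frobenius theorem there is a ball on which $h$ is a function of smooth transversal coordinates $g_1,\dots,g_a$. These coordinates satisfy $\nabla g_b(x)\in L(x)$.

Shrink the ball so that all lines meeting it, with directions in some open cone, belong to $\Lambda$. On a good line $\ell$, all the gradients $\nabla g_b$ lie in $E(\ell)$. By continuity, they span at most $s$ dimensions on every one of these lines.

Apply Lemma 3 to $\gamma_b=\nabla g_b$, and consider the polynomials
$$P_{b,i}(v)=\partial_v^ig_b(x_0),\qquad1\le i\le s .$$
Their gradients $i\,\partial_v^{i-1}\nabla g_b(x_0)$ span $F_s(x_0,v)$. On a small ball of vectors $v$, at most $s$ of these polynomials have gradients forming a basis of this space. The space contains every $\nabla g_b(x_0+v)$, so each $g_b(x_0+v)$ is locally a function of the selected polynomials. The same is then true of $h(x_0+v)$. ∎

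### 5.4 Proof of Theorem 3

**(i)** Lemma 1 gives the lower bound. For the upper bound we first normalize, because $A\mapsto h\circ A$ is not smooth at matrices of deficient rank.

Let $g$ be a positive continuous function on $S^{m-1}$, extended homogeneously. Let $M(g)$ be the mean of $uu^\top$ over $\{g\le1\}$. Polar coordinates show that $M$ is smooth in $g$. For invertible $B$ we have $M(g\circ B)=B^{-1}M(g)B^{-\top}$.

For an isometry $U:\mathbb R^m\to\mathbb R^k$, put
$$A(U)=U\,M(h\circ U)^{1/2},\qquad\Phi(U)=h\circ A(U).$$
Then $M(\Phi(U))=I$, and $A(UO)=A(U)O$ for orthogonal $O$. By polar decomposition, every $A$ with $\|A\|\le1$ equals $A(U)B$ for some $U$ and some bounded symmetric $B$. Covering $B$ requires $C\xi^{-\binom{m+1}2}$ choices. It remains to cover the image of $\Phi$.

The image of $D\Phi(U)$ lies in $W_{A(U)}$ and in the kernel of $DM$. Moreover, $DM$ maps $W_{A(U)}$ onto the symmetric matrices: for symmetric $S$, the variation $V=A(U)S$ is sent to $-2S$. So $D\Phi$ has rank at most $\rho'=\rho_m-\binom{m+1}2$.

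Fix $e$, and cover the compact manifold of isometries by $C\xi^{-mk/(e+1)}$ coordinate balls of radius $\xi^{1/(e+1)}$. Rescale one such ball to unit size. There, $\Phi$ is within $C\xi$ in $C^1$ of its Taylor polynomial $P$ of degree $e$.

The values of $P$ lie in a subspace of bounded dimension, whose norm is uniformly equivalent to a Euclidean norm by John's theorem. The derivative $DP$ is bounded, and its norm on $\ker D\Phi$ is at most $C\xi$. All its singular values after the first $\rho'$ are therefore at most $C\xi$. By Theorem 7, the image of this ball is covered by $C\xi^{-\rho'}$ balls of radius $C\xi$.

Altogether, Lemma 2 bounds the upper exponent by $\rho_m+mk/(e+1)$. Let $e\to\infty$.

**(ii)** By lower semicontinuity, it suffices to bound $\dim W_A$ for injective $A$. The elements of $W_A$ are then analytic on the connected set $\mathbb R^m\setminus\{0\}$.

Let $N=\pi(Y)$, and let $h$ be a function of polynomials $P_1,\dots,P_N$ of degree at most $N$ on a ball. Shrink the ball so that $(P_i)$ has constant rank. Then $\nabla h$ lies in the span of the $\nabla P_i$ there.

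Suppose the range of $A$ meets this ball. The identities $\langle\nabla P_i(Au),Vu\rangle\equiv0$ impose at most $N\binom{m+N}m$ linear conditions on $V$. They force the corresponding element of $W_A$ to vanish on an open set, and hence everywhere. This proves the first bound for an open set of matrices $A$. If $k=m$, that set contains every injective matrix. If $k>m$, the injective matrices form a connected set, and the bound extends by analyticity of minors.

For the second bound, let $\gamma$ send a point of the hyperplane $\{u_1=1\}$ to its evaluation functional in $W_A^*$. On each line, the values of $\gamma$ span at most $\rho_2=d_2$ dimensions. By Lemma 3, its values on some open set lie in the span of its partial derivatives of order below $d_2$ at one point. There are $\binom{m+d_2-2}{m-1}$ such derivatives. By homogeneity and analyticity, the values on that open set span $W_A^*$. ∎

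### 5.5 Proof of Theorem 4

We add many small bumps to the Euclidean norm. Each bump carries an identifying label, and no $m$-dimensional subspace meets more than $m$ of them. That a map of low rank and limited smoothness can have a large image is familiar from Kaufman (1979).

**Step 1: the centers.** Let $J=2m(m+1)+1$ and $k_0=\binom{J+m}m$. Fix $\alpha\in(2m,2m+2]$ and an integer $j$ with $0\le j\le k-k_0$. For $\theta\in[0,1]^J$, let $z(\theta)\in\mathbb R^{k_0}\subset\mathbb R^{k-j}$ be the vector of monomials of degree at most $m$, scaled to unit length.

Fix $m$ disjoint closed cubes in $[0,1]^J$ and a large constant $K$. At each level $l\ge l_0$, choose $\lceil2^{\alpha l}\rceil$ points $\theta$ in each cube, and give the *centers* $z=z(\theta)$ the radius $\varepsilon_z=2^{-l}$. We require all the balls $B(\theta,K\varepsilon_z^{1/m})$ to be disjoint. Since $\alpha<J/m$, the doubled balls have arbitrarily small total volume when $l_0$ is large, so a greedy choice succeeds.

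Take $m+1$ distinct centers $z_i=z(\theta_i)$, with radii $\varepsilon_i$. The polynomials
$$\prod_{i'\ne i}\frac{\langle\theta-\theta_{i'},\theta_i-\theta_{i'}\rangle}{\|\theta_i-\theta_{i'}\|^2}\tag{3}$$
give vectors $z_i^*$ with $\langle z_i^*,z_{i'}\rangle=\delta_{ii'}$ and $\varepsilon_i\|z_i^*\|\le CK^{-m}$. Choose $K$ so that $\sum_i\varepsilon_i\|z_i^*\|<1$.

Suppose that $\sum_ic_i(z_i+v_i)=0$ with $\|v_i\|\le\varepsilon_i$. Then $|c_i|\le\|z_i^*\|\sum_{i'}|c_{i'}|\varepsilon_{i'}$. Multiplying by $\varepsilon_i$ and summing shows that every $c_i$ is zero.

For $x\ne0$, put $t_z(x)=\operatorname{dist}(z,\mathbb Rx)^2$. We have shown that an $m$-dimensional subspace meets at most $m$ of the cones $\{t_z\le\varepsilon_z^2\}$. In particular, these cones are disjoint: a common line of two cones, together with $m-1$ other centers, would give a contradiction.

**Step 2: the norm.** Give the centers of level $l$ distinct binary strings $(\sigma_0,\dots,\sigma_{L-1})$, with $\sigma_0=1$ and $L=\lceil Cl\rceil$. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. Define
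$$\psi_z(t)=L^{-2}\sum_{i=0}^{L-1}\sigma_i\chi(Lt-i),\qquad h_0(x)=\|x\|\Big(1+\kappa\sum_z\varepsilon_z^2\,\psi_z\big(t_z(x)/\varepsilon_z^2\big)\Big).$$

The functions $\psi_z$ are uniformly bounded in $C^2$. On the unit sphere, $\|\nabla t_z\|\le2\varepsilon_z$ within the cone of $z$. So the summands are uniformly bounded in $C^2$ on the sphere, and they have disjoint supports. For small $\kappa>0$, every partial sum defines a norm, and so does $h_0$.

Let $Y$ have the support function $h(x,x')=\max\{h_0(x),\|x'\|_\infty\}$, where $x'\in\mathbb R^j$. We claim that
$$d_m(Y)=\binom{m+1}2+\frac12\binom m2+\frac{m\alpha}2+mj.\tag{4}$$
As $\alpha$ and $j$ vary, these values fill an interval that starts at $(7m^2+m)/4<2m^2$ and has length $m(k-k_0+1)$. So (4) proves the theorem. We prove (4) using Lemma 2.

**Step 3: the upper bound.** Write the first $k-j$ rows of $A$ as $UB$, with $U$ an isometry and $B$ symmetric. Covering $B$ and the last $j$ rows requires $C\xi^{-\binom{m+1}2-mj}$ choices. It remains to cover the functions $h_0\circ U$.

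Bumps with $\varepsilon_z^2<\xi$ contribute at most $C\xi$ and may be ignored. At most $m$ other cones meet the range of $U$. Call their centers $z_i$, and put $a_i=U^\top z_i$. Then $1-\varepsilon_i^2\le\|a_i\|^2\le1$, and the $i$th bump at a unit vector $u$ equals
$$\kappa\varepsilon_i^2\,\psi_{z_i}\big((1-\langle a_i,u\rangle^2)/\varepsilon_i^2\big).\tag{5}$$

For each tuple $(z_i)$, fix an $m$-dimensional space $Z$ containing it. Take the polar decomposition $U^\top|_Z=OH$, where $O:Z\to\mathbb R^m$ is an isometry and $0\preceq H\preceq I$. Then
$$\|a_i-Oz_i\|=\|(I-H)z_i\|\le\|(I-H^2)z_i\|\le\|(I-UU^\top)z_i\|\le\varepsilon_i .$$
Specifying $O$ to within $\sqrt\xi$ takes $C\xi^{-\frac12\binom m2}$ choices and locates each $a_i$ to within $2\varepsilon_i$.

The expression (5) is $C$-Lipschitz in the length of $a_i$ and $C\varepsilon_i$-Lipschitz in its direction. A further $C(\varepsilon_i^2/\xi)^m$ choices therefore determine it to within $\xi$. Since $\alpha>2m$, the sum of these further choices over all tuples is at most
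$$\Big(1+C\sum_{\varepsilon_z^2\ge\xi}(\varepsilon_z^2/\xi)^m\Big)^m\le C\xi^{-m\alpha/2}.$$
Multiplying the counts gives the upper bound in (4).

**Step 4: the lower bound.** Fix a large level $l$, and put $\varepsilon=2^{-l}$ and $\xi=\kappa\varepsilon^2/(3L^2)$. Choose one center $z_i$ of this level from each cube. Formula (3), with $m-1$ factors, gives uniformly bounded dual vectors. So the $z_i$ form a uniformly well-conditioned basis of their span $Z$.

For each tuple, choose an $\varepsilon$-separated set of at least $\varepsilon^{-\binom m2}/C$ isometries $U:\mathbb R^m\to Z$. This gives at least $\varepsilon^{-m\alpha-\binom m2}/C$ configurations. No other cone meets $Z$. On the sphere, $h_0\circ U$ is therefore $C\varepsilon$-Lipschitz, and it equals $1$ outside $2m$ caps of radius $O(\varepsilon)$ about the points $\pm a_i$.

Consider a family of configurations whose functions are pairwise within $\xi$. Each function takes the value $1+3\xi$ at its own points $a_i$. All these points therefore lie in the caps of any one fixed member. Divide those caps into at most $CL^{2m}$ cells whose diameter is a small multiple of $\varepsilon/L^2$.

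The string of $z_i$ is displayed as values $1$ or $1+3\xi$ at prescribed angles from $a_i$. By the Lipschitz bound, two members with $a_i$ in the same cell have the same string, and hence the same $z_i$. The cells of $a_1,\dots,a_m$ thus determine the tuple and leave $O(1)$ choices of $U$. So the family has at most $L^C$ members.

It follows that at least $\varepsilon^{-m\alpha-\binom m2}L^{-C}$ configurations have $\xi/2$-separated functions.

We now add the remaining parameters. Fix $m+1$ disjoint closed pairs of antipodal caps. For large $l$, the bumps of each configuration miss one of these pairs. So a fraction $1/(m+1)$ of the separated configurations miss the same pair $\Gamma$, and we keep only these.

Choose $j$ pairwise nonparallel unit vectors $u_i$ interior to $\Gamma$. Let the $i$th row of a $j\times m$ matrix $A'$ range over a small ball about $(1+\eta)u_i$. If $\eta>0$ and the balls are small enough, the function $g=\max\{h_0\circ U,\|A'\cdot\|_\infty\}$ has the following form on the sphere:

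- on a fixed neighborhood of $u_i$, it is the linear function given by the $i$th row;
- on a fixed open part of $\Gamma$, it equals $1$;
- outside $\Gamma$, it equals $h_0\circ U$.

For symmetric $B$ near $I$, the function $g\circ B$ has the form $h\circ A$ and equals $\|Bu\|$ on a fixed open set. Thus $\xi$-separated choices of $B$ give $\xi/C$-separated functions. For fixed $B$, so do separated choices of $A'$ or of the configuration.

The count is therefore multiplied by $\xi^{-\binom{m+1}2-mj}/C$. Since $\varepsilon=\xi^{1/2+o(1)}$ and successive values of $\xi$ have bounded ratio, (4) follows. ∎

### 5.6 Proofs of Propositions 1 and 2

*Proposition 1.* Choose an inner product in which $G=G(Y)$ is orthogonal. Write $T=UB$, where $U:\mathbb R^k\to\mathbb R^m$ is an isometry and $B$ is symmetric. Then $Tg=(Ug)(g^{-1}Bg)$, and $G$ acts freely on the isometries. Covering their quotient by $G$, and then covering $B$, gives $\mathcal N_\infty(\xi)\le C\xi^{-(mk-\dim G)}$.

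For the lower bound, let $A$ be surjective, and suppose that $V$ gives the zero element of $W_A$. Adding $u'\in\ker A$ to $u$ shows that $Vu'$ is orthogonal to every gradient of $h$. These gradients span $\mathbb R^k$, so $Vu'=0$. Hence $V=ZA$ for some matrix $Z$.

Now $\langle w(x),Zx\rangle=0$ almost everywhere, which gives $h\circ e^{tZ}=h$. So $Z^\top$ lies in the Lie algebra of $G$. Thus $\rho_m\ge mk-\dim G$, and Lemma 1 gives $d_m=\rho_m=mk-\dim G$. ∎

*Proposition 2.* Let $D$ be diagonal, with distinct entries close to $1$, and put
$$h(x)=\big(\|x\|^2\,x^\top Dx\big)^{1/4}.$$
On the sphere, $h$ is $C^2$-close to $1$, so it is the support function of an analytic codebook.

By unique factorization, the identity component of its symmetry group scales each quadratic factor. By compactness, it preserves each factor. Its elements are therefore orthogonal and commute with $D$, so this component is trivial and $G(Y)$ is finite.

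For injective $A$, the function $h\circ A$ depends smoothly on the pair $(A^\top A,A^\top DA)$, taken modulo $(Q_1,Q_2)\sim(tQ_1,Q_2/t)$. Hence $\rho_m\le m(m+1)-1$, and Theorem 3(i) applies. ∎

### 5.7 Proof of Theorem 5

We first show that every polytope $P$ admits vectors $a,b$ with the following property: the vertices that uniquely maximize $\langle a+tb,\cdot\rangle$ for some $t$ affinely span $P$. We use induction on $\dim P$, the case of a point being trivial.

Let a facet be exposed by a vector $v$, and take $a,b$ for this facet. Adding multiples of $v$ to $a$ or $b$ does not change the maximizers within the facet. Subtract a large multiple of $v$ from $b$ and perturb slightly, so that $b$ has a unique maximizer on $P$ lying off the facet. Then add a large multiple of $v$ to $a$.

The finitely many selected vertices of the facet are now unique maximizers on all of $P$, at the same values of $t$ as before. Large $t$ supplies a vertex off the facet. This completes the induction.

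Apply this to the convex hull of $Y$, and take $A=(a,b,0,\dots,0)$. Each selected vertex $y$ equals $w(Au)$ on an open set of vectors $u$. If $V$ gives the zero element of $W_A$, then $V^\top y=0$ for all these vertices. They span $\mathbb R^k$, so $V=0$ and $\rho_m=mk$. Lemma 1 and Theorem 1 finish the proof. ∎

### 5.8 Proof of Theorem 6

Theorem 5 covers $p\in\{1,\infty\}$. Otherwise, let $\ell_j(u)=\langle Te_j,u\rangle$. Up to a common positive factor, the elements of $W_A$ are the functions
$$\sum_{j=1}^k\operatorname{sgn}(\ell_j)\,|\ell_j|^{q-1}v_j,\qquad v_j\text{ linear}.\tag{6}$$

Suppose that $q$ is not even, and choose the $\ell_j$ pairwise nonproportional. Assume that (6) vanishes. Then its $j$th term is smooth near every point where only $\ell_j$ vanishes. If $v_j$ were not a multiple of $\ell_j$, it would be nonzero at such a point, and $\operatorname{sgn}(t)|t|^{q-1}$ would be smooth at zero. This is false. So the term is a multiple of $|\ell_j|^q$, and smoothness forces $v_j=0$. Thus $\rho_m=mk$, which proves (i).

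If $q$ is even, the codebook is smooth. Then $d_m=\rho_m$, by Theorem 3(i) when $k\ge m$ and by the proof of Proposition 1 when $k\le m$. For $q=2$, (6) is the space of quadratic forms vanishing on the common kernel of the $\ell_j$, which gives (ii). For $q\ge4$, Theorem 8 gives (iii). ∎

## 6 Conclusion

The count $mk$ is the exact covering exponent for polyhedral codebooks and for all $\ell_p$ balls outside a countable set of values of $p$. For convex codebooks with $k\le m$, only symmetry lowers it. In general, saving $k$ or more parameters forces local polynomial structure, and among analytic codebooks bounded polynomial complexity is equivalent to a bounded exponent. Without smoothness, the possible exponents fill all of $[0,mk]$ except possibly two end intervals whose lengths are bounded in terms of $m$.

Two questions remain open. We have not determined which exponents occur in those end intervals, and we have not described the overcomplete codebooks that save fewer than $k$ parameters.

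## References

Alexander, J., and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, 4.

Bhattacharyya, A., and Gopi, S. (2017). Lower bounds for constant query affine-invariant LCCs and LTCs. *ACM Transactions on Computation Theory*, 9.

Blaschke, W. (1916). *Kreis und Kugel*. Veit.

Brambilla, M. C., and Ottaviani, G. (2008). On the Alexander–Hirschowitz theorem. *Journal of Pure and Applied Algebra*, 212.

Gribonval, R., Jenatton, R., Bach, F., Kleinsteuber, M., and Seibert, M. (2015). Sample complexity of dictionary learning and other matrix factorizations. *IEEE Transactions on Information Theory*, 61.

Gromov, M. (1967). On a geometric hypothesis of Banach. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 31.

Harris, J., Mazur, B., and Pandharipande, R. (1998). Hypersurfaces of low degree. *Duke Mathematical Journal*, 95.

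Ivanov, S., Mamaev, D., and Nordskova, A. (2023). Banach's isometric subspace problem in dimension four. *Inventiones Mathematicae*, 233.

Járai, A. (2005). *Regularity Properties of Functional Equations in Several Variables*. Springer.

Kaufman, R. (1979). A singular map of a cube onto a square. *Journal of Differential Geometry*, 14.

Liu, T., Tao, D., and Xu, D. (2016). Dimensionality-dependent generalization bounds for $k$-dimensional coding schemes. arXiv:1601.00238.

Maurer, A., and Pontil, M. (2010). $K$-dimensional coding schemes in Hilbert spaces. *IEEE Transactions on Information Theory*, 56.

Neyman, A. (1984). Representation of $L_p$-norms and isometric embedding in $L_p$-spaces. *Israel Journal of Mathematics*, 48.

Reznick, B. (1992). Sums of even powers of real linear forms. *Memoirs of the American Mathematical Society*, 96.

Timorin, V. (2012). Planarizations and maps taking lines to linear webs of conics. *Mathematical Research Letters*, 19.

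Vainsencher, D., Mannor, S., and Bruckstein, A. M. (2011). The sample complexity of dictionary learning. *Journal of Machine Learning Research*, 12.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264.

Yomdin, Y., and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
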